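# Three Samples to the Unsaturated Optimum: Communication-Free Voltage Control on Known Linearized Radial Feeders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-based local voltage controllers approach the optimal steady state only asymptotically, and reinforcement learning has been used to shorten their transient. This paper shows that the transient can be cut to a fixed number of samples. We assume a linearized radial feeder known at design time, a common sampling clock, a positive quadratic control cost, and a constant disturbance whose unconstrained optimum respects the reactive power limits. With exact measurements and a controller at every bus, a linear local policy reaches the optimum exactly in three samples, on a feeder of any size, depth and conditioning. Among continuous policies, three is optimal on every feeder of depth at least four. Five samples suffice for any placement of the controllers. Constant bounds also hold for quadratic voltage and loss objectives and for a three-phase model. Finally, let every bus have a controller with measurement error at most $\sigma$. For polynomially small tolerance and noise, the least settling time of any deterministic local policy is $\Theta(1+\Lambda/\ln(1/\sigma))$ with universal constants, where $\Lambda$ is the logarithmic attenuation of the optimal steady state along the feeder.

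## I. INTRODUCTION

Inverters on a distribution feeder are expected to correct voltage deviations quickly, often without exchanging messages. Each inverter then sees a single voltage, although its best injection depends on the disturbance at the other buses.

The steady state of this problem is well understood. For a standard operating cost, each component of the gradient can be measured locally [2], so projected gradient control converges to the optimum [3], [4]. It reaches accuracy $\epsilon$ in $O(\kappa\log(1/\epsilon))$ samples, where $\kappa$ is the condition number of the cost. Momentum improves this to $O(\sqrt\kappa\log(1/\epsilon))$ [5], the best general rate we know of for local feedback. Other costs, such as the sum of squared voltage deviations, are usually handled with communication [5], [6].

The transient is less well understood. Monotone neural policies can be trained on transient costs with stability guarantees [7], [8], and linear gains can be tuned from local trajectories [9]. Our starting point is the work of Feng, Cui, Cortés and Shi [1]. They add a learned transient policy to the safe gradient flow of [10] and retain convergence to the optimum. In their 123-bus simulations, the mean recovery time falls from about 52 samples to about 12. They leave open how short the transient can be, which leads to the question:

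<p align="center"><i>How many samples does a communication-free controller need to reach the optimal steady state?</i></p>

Decentralized controllers can signal through the plant [11], [12], an idea used in microgrids under the name of power talk [13]. If $n$ buses take turns announcing their disturbances, they can settle in $n+1$ samples. Node-variant graph filters implement prescribed linear maps through repeated multiplication by a network matrix [14], in general with a number of multiplications that also grows with $n$.

Our key observation is that two small probes make a radial feeder act as a feeder with *any other line reactances* on the same tree. The optimal steady state is, up to local scalings, the voltage response of one such virtual feeder. In the setting of the abstract, this gives three results.

- With exact measurements, three samples suffice if every bus has a controller, and five suffice for any placement. With a controller at every bus and depth at least four, no continuous policy settles in two (Theorem 1).
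- With exact measurements, a constant number of probes solves any regular linear system that has the sparsity of the feeder and a fixed number of unknowns per bus. This covers quadratic voltage and loss objectives, and a variant covers fully controlled three-phase feeders (Theorem 2).
- With a controller at every bus and polynomially small noise and tolerance, a layered version of the policy is optimal up to a universal factor among all deterministic local policies, including neural policies with memory (Theorem 3).

Unlike [1], we use the feeder model to design the gains. If the reactive power limits bind at the optimum, our basic controller remains safe and converges, but we prove no constant settling time.

The algebraic tools are classical. They are the product rule behind the carré du champ operator and the ground-state transform [15], and the product form of inverses of tree-structured matrices [16]. To our knowledge, their use for constant-time decentralized control is new. The lower bound under noise is a counting argument in the tradition of data-rate theorems [17].

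Section II sets up the model, and Section III constructs the controller. Section IV states and proves the guarantees. Section V gives examples, and Section VI concludes.

## II. MODEL & PRELIMINARIES

### A. Branch Flow Model

The feeder is a tree with substation $0$ and buses $\mathcal N=\{1,\dots,n\}$. Bus $j$ has parent $j^-$, and *line* $j$ joins the two. Let $x_j>0$ and $r_j\ge0$ be twice its reactance and resistance. For adjacent buses $k\sim i$, possibly including bus $0$, we also write $x_{ik}$ for the weight of their line. Let $\mathcal P_i$ be the set of lines from $0$ to $i$, and let $\mathcal T_j$ be the subtree rooted at $j$. The depth of the feeder is $\max_i|\mathcal P_i|$.

We write $D_a=\operatorname{diag}(a)$, and products of vectors are entrywise. Define the incidence matrix $B$ by $(Bu)_j=u_j-u_{j^-}$, with $u_0=0$. For line weights $w$, set
$$
X[w]=B^{-1}D_wB^{-\top},\qquad\text{so that}\qquad X[w]_{ik}=\sum_{j\in\mathcal P_i\cap\mathcal P_k}w_j. \tag{1}
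$$
If no weight vanishes, the inverse of $X[w]$ is $L[w]=B^\top D_w^{-1}B$. A matrix $B^\top D_aB$ has the entry $-a_j$ at $(j,j^-)$ and $(j^-,j)$, and no other off-diagonal entries. Its $i$th diagonal entry is the sum of $a$ over the lines incident to $i$.

Put $X=X[x]$, $L=X^{-1}$ and $R=X[r]$. The linearized branch flow model for the squared voltages is
$$
v(t)-v^{nom}=Xq(t)+d,\qquad t=0,1,2,\dots, \tag{2}
$$
where $q$ is the reactive injection and $d=v^{env}-v^{nom}$ is the disturbance. As in [1], $q(0)=0$.

Controllers are installed on a nonempty set $\mathcal C\subseteq\mathcal N$, and $q_i\equiv0$ elsewhere. Controller $i$ reads
$$
y_i(t)=v_i(t)-v^{nom}+\nu_i(t),\qquad |\nu_i(t)|\le\sigma .
$$

**Assumption 1.** The feeder, costs and limits are fixed and known at design time. The controllers share the sample index $t$ and exchange no messages.

**Assumption 2.** The disturbance is unknown and constant, with $\|d\|_\infty\le1$. Each inverter realizes its command by the next sample.

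Both assumptions are in force throughout.

### B. Voltage Control Problem

The steady-state problem of [1] is
$$
\min_{q\in\mathcal S_q}\;F(q)=\tfrac12\sum_{i\in\mathcal C}c_iq_i^2+\tfrac12q^\top Xq+q^\top d. \tag{3}
$$
Here $c_i>0$, and $\mathcal S_q$ consists of the vectors supported on $\mathcal C$ with $\underline q_i\le q_i\le\bar q_i$, where $\underline q_i<0<\bar q_i$. Let $q^*$ be the minimizer and $v^*$ its voltage.

Put $s_i=1/c_i$ on $\mathcal C$ and $s_i=0$ elsewhere. Without the limits, the minimizer $q^\circ(d)$ is the solution of
$$
q=-D_s(Xq+d). \tag{4}
$$
We call $d$ *unsaturated* if $q^\circ(d)\in\mathcal S_q$, in which case $q^*=q^\circ(d)$. The proof of [1, Lemma 1] works in this regime too, since it uses $\nabla F(q^*)=0$.

A *local policy* sets each $q_i(t+1)$ as a deterministic function of $t$ and $y_i(0),\dots,y_i(t)$. It is *safe* if $q(t)\in\mathcal S_q$ at all times. It *settles in $T$ samples* if $q(t)=q^*$ for all $t\ge T$ and all unsaturated $d$. For comparison, a centralized controller with exact measurements settles in one sample.

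The projected gradient policy is
$$
q_i(t+1)=\big[q_i(t)-\eta\,(c_iq_i(t)+y_i(t))\big]_{\underline q_i}^{\bar q_i}, \tag{5}
$$
where the brackets denote clipping. For $\sigma=0$ and $0<\eta<2/\lambda_{\max}(\nabla^2F)$, this map is a contraction with fixed point $q^*$.

*The safety filter.* The sampled safe gradient flow of [1] imposes the barrier condition
$$
\alpha(\underline q-q(t))\le q(t+1)-q(t)\le\alpha(\bar q-q(t)),
$$
where $\alpha\in(0,1]$ includes the sampling period. This condition implies safety, so our lower bounds cover it.

Conversely, take any safe local policy and regard $q$ as a command. Inject $\tilde q(t+1)=(1-\alpha)\tilde q(t)+\alpha q(t+1)$, with $\tilde q(0)=0$. Then $\tilde q$ satisfies the barrier condition. From the actual readings $\tilde y$, each bus recovers
$$
y(t+1)=\big(\tilde y(t+1)-(1-\alpha)\tilde y(t)\big)/\alpha,
$$
with noise at most $2\sigma/\alpha$. Our upper bounds therefore apply to the commands. Once these have settled, the voltage error shrinks by the factor $1-\alpha$ per sample on every feeder. From now on we take $\alpha=1$.

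## III. CONTROLLER SYNTHESIS BY PROBING

Suppose that $\sigma=0$ and that each controller holds a number $m_i$, with $m_i=0$ off $\mathcal C$. In a *probe*, the controllers inject $q(t)=\theta m$ for one sample, and each computes
$$
(y_i(t)-y_i(0))/\theta=(Xm)_i .
$$
The amplitude $\theta>0$ can be arbitrarily small. Thus multiplying by $X$ costs one sample, while multiplying by a diagonal matrix is a local operation.

**Proposition 1 (Virtual feeder).** *Let all $x_j$ be nonzero, of either sign, and let $w\in\mathbb R^n$. Define*
$$
f_0=0,\qquad f_j=w_j/x_j-f_{j^-},\qquad g=Lf. \tag{6}
$$
*Then*
$$
X[w]=D_fX+XD_f-XD_gX. \tag{7}
$$

*Proof.* The matrix $LD_f+D_fL-D_g$ has the entry $-(f_j+f_{j^-})/x_j$ at $(j,j^-)$ and $(j^-,j)$. Its $i$th diagonal entry is
$$
\sum_{k\sim i}\frac{2f_i-(f_i-f_k)}{x_{ik}}=\sum_{k\sim i}\frac{f_i+f_k}{x_{ik}}.
$$
Since $(f_j+f_{j^-})/x_j=w_j/x_j^2$, this matrix equals $B^\top D_x^{-1}D_wD_x^{-1}B=LX[w]L$. Multiply on both sides by $X$. ∎

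For $\mathcal C=\mathcal N$, two probes therefore compute $X[w]m$:
$$
a=Xm,\qquad b=X(fm-ga),\qquad X[w]m=fa+b. \tag{8}
$$
Radiality is what makes (6) solvable, because each line has its own unknown $f_j$.

To choose the virtual feeder, sweep once toward the substation and once away from it:
$$
Y_j=s_j+\sum_{k:\,k^-=j}\frac{Y_k}{1+x_kY_k},\qquad h_0=1,\quad h_j=\frac{h_{j^-}}{1+x_jY_j},\qquad w_j=\frac{x_j}{h_jh_{j^-}}. \tag{9}
$$
Note that $0<h_j\le h_{j^-}$ and $Y_j\le\sum_{k\in\mathcal T_j}s_k$.

**Proposition 2.** *With (9), $G:=(L+D_s)^{-1}=D_hX[w]D_h$, and*
$$
Xq^\circ(d)=-GD_sd,\qquad q^\circ(d)=D_s(GD_sd-d). \tag{10}
$$
*Moreover, $GD_s\mathbf 1=\mathbf 1-h$ and $\|q^\circ(d)\|_\infty\le2\|s\|_\infty\|d\|_\infty$.*

*Proof.* By (9), $(h_{j^-}-h_j)/x_j=Y_jh_j=s_jh_j+\sum_{k^-=j}Y_kh_k$. Hence
$$
\sum_{k\sim i}(h_i-h_k)/x_{ik}+s_ih_i=0,\qquad i\in\mathcal N. \tag{11}
$$
The matrix $D_h(L+D_s)D_h$ has off-diagonal entries $-1/w_j$. By (11), its diagonal entries are $\sum_{k\sim i}h_ih_k/x_{ik}$. It therefore equals $L[w]$, which gives the formula for $G$.

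With $u=Xq$, equation (4) reads $(L+D_s)u=-D_sd$, which gives (10). Equation (11) reads $(L+D_s)(\mathbf 1-h)=D_s\mathbf 1$. So the nonnegative matrix $GD_s$ has row sums $1-h_i\le1$, and the last bound follows from (10). ∎

In particular, $h_i$ is the sensitivity of the unsaturated optimal voltage at bus $i$ to the substation voltage. Combining the two propositions gives the controller.

---

**Algorithm 1: Three-sample voltage control at bus $i$, for $\mathcal C=\mathcal N$**

*Offline:* compute the gains $h_i,f_i,g_i$ from (9) and (6), in $O(n)$ operations for the whole feeder. Choose amplitudes $\theta_1,\theta_2>0$.

1. Read $y_i(0)$ and set $m_i=h_is_iy_i(0)$. Inject $q_i(1)=\theta_1m_i$.
2. Read $y_i(1)$ and set $a_i=(y_i(1)-y_i(0))/\theta_1$. Inject $q_i(2)=\theta_2(f_im_i-g_ia_i)$.
3. Read $y_i(2)$ and set $b_i=(y_i(2)-y_i(0))/\theta_2$. Inject
$$q_i(3)=\big[s_i\big(h_i(f_ia_i+b_i)-y_i(0)\big)\big]_{\underline q_i}^{\bar q_i}.$$
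4. For $t\ge3$, apply (5).

---

## IV. SETTLING TIME AND STEADY-STATE OPTIMALITY GUARANTEES

**Theorem 1 (Constant settling time).** *Let $\sigma=0$. On every radial feeder, the following hold.*

*(a) If $\mathcal C=\mathcal N$ and $\theta_1,\theta_2$ are small enough, Algorithm 1 is safe and converges to $q^*$ for every $d$. For unsaturated $d$, it settles in three samples.*

*(b) For any $\mathcal C$, there is a safe local policy that converges to $q^*$ for every $d$ and, for unsaturated $d$, settles in five samples. It is linear apart from clipping.*

*(c) If $\mathcal C=\mathcal N$ and the depth is at least four, no local policy that is continuous in its readings settles in two samples.*

Part (a) also bounds the transient cost. Fix an unsaturated $d$ and a discount factor $\gamma\in(0,1]$, and let the amplitudes tend to zero. Then
$$
\sum_{t\ge0}\gamma^t\big(F(q(t))-F(q^*)\big)\;\longrightarrow\;(1+\gamma+\gamma^2)\big(F(0)-F(q^*)\big).
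$$
Every controller, centralized or not, pays $F(0)-F(q^*)$ at $t=0$. The limiting trajectory is the centralized optimal one, delayed by two samples.

The construction does not need a locally measurable gradient. It needs only the following structure.

**Definition 1 (Regular feeder system).** Let $M$ be an $n\times n$ array of $p\times p$ blocks, with $M_{ik}=0$ unless $i=k$ or $i\sim k$. We call $M$ *regular* if $M_{ik}$ is invertible for all adjacent $i,k\in\mathcal N$, and the principal submatrix on every subtree $\mathcal T_j$ is invertible.

**Theorem 2 (Other steady states).** *Let $\sigma=0$.*

*(a) Let $M$ be regular and known at design time. Let each controller hold $m_i\in\mathbb R^p$, with $m_i=0$ off $\mathcal C$. Every controller can obtain $(M^{-1}m)_i$ by linear local operations and $4p$ probes. If $\mathcal C=\mathcal N$, then $2p$ probes suffice.*

*(b) Replace $F$ by the sum of control, voltage and loss costs*
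$$
\tfrac12\sum_{i\in\mathcal C}\big(c_iq_i^2+\beta_i(v_i-v^{nom})^2\big)+\tfrac\lambda2\,q^\top Rq,\qquad\beta_i,\lambda\ge0. \tag{12}
$$
*A safe local policy reaches the unconstrained minimizer in nine samples whenever it lies in $\mathcal S_q$. If $\mathcal C=\mathcal N$, five samples suffice.*

*(c) In (1)–(2), replace each $x_j$ by a possibly nonsymmetric $Z_j\in\mathbb R^{3\times3}$ with $Z_j+Z_j^\top\succ0$, as in the three-phase model of [5]. Let every bus measure and control all three phases. A safe local policy reaches the equilibrium (4) in three samples whenever it lies in $\mathcal S_q$.*

The gains in (6) can be large, so we next determine the effect of noise. Let $\mathcal C=\mathcal N$, and define the *attenuation* of the optimal steady state by
$$
\Lambda=\max_i\ln(1/h_i).
$$
Let $K\ge n$ be an even integer such that all of $x_j,c_j,\bar q_j,|\underline q_j|$ lie in $[1/K,K]$. Let $T(\epsilon,\sigma)$ be the least $T$ for which some safe local policy guarantees $\|v(T)-v^*\|_\infty\le\epsilon$, for every unsaturated $d$ and all noise bounded by $\sigma$. The policy need not be continuous.

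**Theorem 3 (Settling time under noise).** *Let $\mathcal C=\mathcal N$.*

*(a) For every integer $N\ge1$ and every $\sigma\le1$, a safe local policy guarantees, for all unsaturated $d$,*
$$
\|v(2N+1)-v^*\|_\infty\le K^{20}e^{2\Lambda/N}\sigma .
$$
*For $N=1$, this policy is Algorithm 1 with suitable amplitudes.*

*(b) If $0<\epsilon\le K^{-20}$ and $0<\sigma\le\epsilon^4$, then*
$$
\frac{\Lambda}{2\ln(1/\sigma)}\;\le\;T(\epsilon,\sigma)\;\le\;3+\frac{8\Lambda}{\ln(1/\sigma)} .
$$

Thus Algorithm 1 needs $O(\Lambda+\log(K/\epsilon))$ bits of measurement precision. In the range of part (b), every policy with a bounded settling time needs $\Omega(\Lambda)$ bits. We have not optimized the powers of $K$.

The proofs use two lemmas. The first removes the need for a controller at every bus.

**Lemma 1.** *For any $\mathcal C$, any weights $w$ and any $m$ supported on $\mathcal C$, four probes give each controller $(X[w]m)_i$.*

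*Proof.* Delete every subtree that has no controller. If an uncontrolled bus in $\mathcal N$ has exactly one child, merge its two lines and add their weights. These operations preserve the $\mathcal C\times\mathcal C$ submatrices of $X$ and $X[w]$. So we may assume that every uncontrolled bus in $\mathcal N$ has at least two children.

For nonzero weights $z$, put $\omega(z,f)_j=z_j(f_j+f_{j^-})$, with $f_0=0$. Call $f$ *$z$-admissible* if $L[z]f$ vanishes off $\mathcal C$. Identity (7), with $z$ in place of $x$, expresses $X[\omega(z,f)]$ through $X[z]$. For admissible $f$, it remains true when all matrices are restricted to $\mathcal C$. Admissibility at an uncontrolled bus $i$ reads
$$
\sum_{k^-=i}\frac{\omega(z,f)_k}{z_k^2}=\chi_i(z,f):=\frac{f_i-f_{i^-}}{z_i}+2f_i\sum_{k^-=i}\frac1{z_k}. \tag{13}
$$
We construct admissible vectors from the substation outward. Once $f_i$ is fixed, choosing $f_k$ at a child $k$ is equivalent to choosing $\omega(z,f)_k$. At an uncontrolled bus, (13) confines these choices to an affine hyperplane. At the substation and at controlled buses, they are free.

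*Step 1.* We find an $x$-admissible $f^0$ such that $z=\omega(x,f^0)$ has no zero entry and, at each uncontrolled $i$, the vectors $(z_k^{-2})_{k^-=i}$ and $(x_k^{-2})_{k^-=i}$ are not parallel. During the construction we also keep $\chi_i(x,f^0)\ne0$ at every uncontrolled $i$.

Consider the choice of $(z_k)_{k^-=i}$. It ranges either over the whole space, or over a hyperplane that misses the origin and has a normal with at least two entries, all positive. In both cases each $z_k$ is nonconstant on this set. So is $\chi_k(x,f^0)$, which is affine in $z_k$ with positive slope.

For two distinct children $k,l$, the polynomial $z_k^2/x_k^2-z_l^2/x_l^2$ is nonzero and homogeneous. It therefore cannot vanish identically on a hyperplane that misses the origin. A generic choice avoids the zeros of these finitely many polynomials and meets all the requirements.

*Step 2.* We find an $x$-admissible $f^1$ and a $z$-admissible $f^2$ with
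$$
w=\omega(x,f^1)+\omega(z,f^2).
$$
At an uncontrolled bus, the two summands on the child lines range over affine hyperplanes whose normals are not parallel, by Step 1. The sum of two such hyperplanes is the whole space, so the construction can always continue.

*Step 3.* Put $g^0=Lf^0$, $g^1=Lf^1$ and $g^2=L[z]f^2$, and restrict all vectors and matrices to $\mathcal C$. By (8), two probes give $a=Xm$ and $a'=X[z]m$. Put $m'=f^2m-g^2a'$. A third probe gives $a''=Xm'$. By (7),
$$
\begin{aligned}
X[w]m&=f^1a+X(f^1m-g^1a)+f^2a'+X[z]m'\\
&=f^1a+f^2a'+f^0a''+X\big(f^1m-g^1a+f^0m'-g^0a''\big).
\end{aligned}
$$
A fourth probe supplies the last term. ∎

For the second lemma, extend (1) to matrix weights $W_j\in\mathbb R^{p\times p}$ by replacing $B$ with $B\otimes I_p$.

**Lemma 2.** *If $M$ is regular, then $M^{-1}=A\,X[W]\,A'$ for some matrix weights $W$ and block diagonal matrices $A,A'$.*

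*Proof.* Starting from the leaves, define the Schur complements
$$
\Sigma_j=M_{jj}-\sum_{k^-=j}M_{jk}\Sigma_k^{-1}M_{kj}.
$$
The principal submatrix on $\mathcal T_j$ has determinant $\prod_{k\in\mathcal T_j}\det\Sigma_k$. By induction, every $\Sigma_j$ is invertible. Put $A_j=A_j'=I$ if $j^-=0$, and otherwise
$$
A_j=-\Sigma_j^{-1}M_{jj^-}A_{j^-},\qquad A_j'=-A'_{j^-}M_{j^-j}\Sigma_j^{-1}.
$$
These matrices are invertible, and so is $V_j=A_j'\Sigma_jA_j$. The $(j,j^-)$ and $(j^-,j)$ blocks of $A'MA$ both equal $-V_j$. Its $j$th diagonal block is $V_j+\sum_{k^-=j}V_k$. Hence $A'MA=L[W]$ with $W_j=V_j^{-1}$, and the claim follows by inversion. ∎

### A. Proof of Theorem 1

*Parts (a) and (b).* We have $y(0)=d$, so $m=D_hD_sd$. By (8), $fa+b=X[w]m$. By Proposition 2, the quantity clipped in Step 3 of Algorithm 1 is $q^\circ(d)$. For general $\mathcal C$, replace the two probes by the four probes of Lemma 1.

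The probes are linear in $d$, and $\|d\|_\infty\le1$. They therefore lie in $\mathcal S_q$ for small amplitudes, and all later injections are clipped. If $d$ is unsaturated, the first injection after the probes is $q^*$, which is fixed by (5). Otherwise (5) converges to $q^*$.

*Part (c).* Label a path from the substation $0,1,2,3,4$. Let $d$ be supported on $\{2,3\}$, and put $m_j=h_js_jd_j$. Let $m_2,m_3$ range over an open interval $I\ni0$, small enough that $\|d\|_\infty\le1$ and $d$ is unsaturated.

Suppose that a continuous policy settles in two samples. Then $q_2(1)=\phi_2(m_2)$ and $q_3(1)=\phi_3(m_3)$ with $\phi_2,\phi_3$ continuous, and the other first injections are constant. Buses 1 and 4 read zero at time 0. With $\xi_j=X[w]_{jj}$, their next readings and their targets are
$$
\begin{aligned}
y_1(1)&=x_1(\phi_2+\phi_3)+\text{const},& q_1^*&=s_1h_1\xi_1(m_2+m_3),\\
y_4(1)&=X_{22}\phi_2+X_{33}\phi_3+\text{const},& q_4^*&=s_4h_4(\xi_2m_2+\xi_3m_3).
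\end{aligned}
$$

Since $q_1(2)=q_1^*$, the value of $\phi_2+\phi_3$ determines $m_2+m_3$. This function therefore maps the segments $\{m_2+m_3=\text{const}\}$ in $I^2$ to pairwise disjoint intervals. Only countably many of these intervals can have positive length. By continuity, none does. Hence
$$
\phi_2(a+e)-\phi_2(a)=\phi_3(b+e)-\phi_3(b)
$$
whenever all arguments lie in $I$. The increments of $\phi_2$ and $\phi_3$ thus depend only on $e$. Being continuous, both functions are affine, with the same slope.

It follows that $y_4(1)$ is a function of $X_{22}m_2+X_{33}m_3$. It must determine $q_4^*$, which forces $\xi_2/X_{22}=\xi_3/X_{33}$. But $\xi_j/X_{jj}$ is the $x$-weighted average of $1/(h_kh_{k^-})$ over $k\in\mathcal P_j$. These numbers increase strictly along the path, because every $Y_k$ is positive. So $\xi_2/X_{22}<\xi_3/X_{33}$, a contradiction. ∎

### B. Proof of Theorem 2

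*Part (a).* Multiplication by $A$ and $A'$ in Lemma 2 is local, so it suffices to apply $X[W]$. Apply Proposition 1 or Lemma 1 to each of the $p^2$ entries of $W$. In Lemma 1, use the same $f^0$ and $z$ for all entries, which is possible because they do not depend on the target weights.

The formulas are linear in the remaining gains. They therefore hold with those gains assembled into local $p\times p$ matrices, and with $X\otimes I_p$ in place of $X$. They use two and four multiplications by $X\otimes I_p$, respectively, and each multiplication takes $p$ probes.

*Part (b).* Put $u=Xq$ and $\mu=XD_\beta(u+d)+\lambda Rq$, with $\beta_i=0$ off $\mathcal C$. The unconstrained minimizer of (12) is characterized by $q=-D_s\mu$. Equivalently,
$$
\begin{pmatrix}L&D_s\\-E&L\end{pmatrix}\begin{pmatrix}u\\\mu\end{pmatrix}=\begin{pmatrix}0\\D_\beta d\end{pmatrix},\qquad E=D_\beta+\lambda B^\top D_rD_x^{-2}B\succeq0 .
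$$
Group the unknowns by bus, so that $p=2$. The off-diagonal blocks of line $j$ are triangular with diagonal entries $-1/x_j$, and hence invertible.

Let primes denote restriction to a subtree. The corresponding principal submatrix has determinant
$$
(\det L')^2\det\!\big(I+L'^{-1}E'L'^{-1}D_s'\big).
$$
This is positive, because $L'\succ0$ and a product of two positive semidefinite matrices has nonnegative eigenvalues. So the system is regular. Its right-hand side is supported on $\mathcal C$ and known locally at time 0. After eight small probes, or four if $\mathcal C=\mathcal N$, each controller knows $\mu_i$. It then holds the clipped value of $-s_i\mu_i$.

*Part (c).* Now $X=X[Z]$ and $L=L[Z]$. The matrix $L+D_s$ has a positive definite symmetric part and off-diagonal blocks $-Z_j^{-1}$, so it is regular. Formula (10) still follows from (4). By Lemma 2, it suffices to apply a given $X[W]$ with two probes.

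Starting from $\Phi_0=\Psi_0=0$, solve
$$
\Phi_jZ_j+Z_j\Psi_{j^-}=W_j,\qquad \Phi_{j^-}Z_j+Z_j\Psi_j=W_j
$$
for $\Phi_j$ and $\Psi_j$, and form the block diagonal matrices $\Phi,\Psi$. Both $L\Phi+\Psi L$ and $LX[W]L$ have the block $-Z_j^{-1}W_jZ_j^{-1}$ at $(j,j^-)$ and $(j^-,j)$, and no other off-diagonal blocks. Their difference $\Gamma$ is thus block diagonal, and
$$
X[W]m=\Phi Xm+X(\Psi m-\Gamma Xm).
$$
This takes two probes. As before, small amplitudes and a final clipping ensure safety. ∎

### C. Proof of Theorem 3

All norms in this subsection are $\infty$-norms. Note that $K\ge2$, $X_{ik}\le K^2$ and $\|X\|\le K^3$.

*Step 1: two probes with noise.* Suppose that $\|m\|\le K^2$ and $|w_j|\le Hx_j$ for some $H\ge1$. By (6), $\|f\|\le KH$ and $\|g\|\le2K^3H\le K^4H$. Run (8) with amplitudes $\theta_1=K^{-3}$ and $\theta_2=K^{-12}/H$.

The first probe has norm at most $1/K$, so it is safe. It yields $a=Xm+e$, where $\|e\|\le2\sigma/\theta_1\le K^4\sigma$. Hence $\|a\|\le K^6$ and $\|fm-ga\|\le K^{11}H$, so the second probe is also safe. It yields $b=X(fm-ga)+e'$, where $\|e'\|\le K^{13}H\sigma$. By (7),
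$$
\|fa+b-X[w]m\|=\|fe-X(ge)+e'\|\le(K^5+K^{11}+K^{13})H\sigma\le K^{14}H\sigma. \tag{14}
$$

*Step 2: the upper bounds.* Take $w$ from (9) and put $\rho=e^{-\Lambda/N}$. For $\ell=0,\dots,N-1$, let layer $\ell$ consist of the lines with $\rho^{\ell+1}\le h_j<\rho^\ell$. The layers partition the lines. Define
$$
w^\ell_j=\rho^{2\ell}w_j\,\mathbf 1\{j\text{ is in layer }\ell\},\qquad h^\ell_i=\rho^{-\ell}h_i\,\mathbf 1\{h_i<\rho^\ell\}.
$$
If line $j$ is in layer $\ell$, every bus $i\in\mathcal T_j$ has $h_i<\rho^\ell$. So Proposition 2 gives
$$
G=\sum_\ell D_{h^\ell}X[w^\ell]D_{h^\ell},\qquad\|h^\ell\|\le1,\qquad0\le w_j^\ell\le\rho^{-2}x_j .
$$

For each nonempty layer, run Step 1 with weights $w^\ell$, $m=D_{h^\ell}D_sy(0)$ and $H=\rho^{-2}$. Here $\|m\|\le2K\le K^2$. There are at most $\min(N,K)$ nonempty layers, so at most $2N$ probes are used.

By (10) and (14), the controllers obtain $q^\circ(y(0))$ with error at most $K^{16}H\sigma$. By Proposition 2 and linearity, $\|q^\circ(y(0))-q^*\|\le2K\sigma$. The controllers clip their estimates, which cannot increase the error, and inject them at time $2N+1$. The injection error is at most $K^{17}H\sigma$, so the voltage error is at most $K^{20}e^{2\Lambda/N}\sigma$. This proves (a).

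For the upper bound in (b), take $N=\lceil4\Lambda/\ln(1/\sigma)\rceil$. The error is then at most $K^{20}\sigma^{1/2}\le\epsilon$.

*Step 3: a family of disturbances.* Choose $i_*$ with $h_{i_*}=e^{-\Lambda}$. Put $J=K^4$ and $k=\lfloor\Lambda/\ln J\rfloor$. For $\ell=0,\dots,k$, let $i_\ell\in\mathcal N$ be the first bus on the path to $i_*$ with $h_{i_\ell}\le J^{-\ell}$. By (9), $h_{j^-}/h_j\le1+K^3<J$ on every line. Hence
$$
J^{-\ell-1}<h_{i_\ell}\le J^{-\ell},
$$
and these buses are distinct.

For each word $b\in\{0,\dots,J/2-1\}^{k+1}$, define a disturbance supported on these buses by
$$
m_{i_\ell}=h_{i_\ell}s_{i_\ell}d_{i_\ell}=K^{-11}b_\ell J^{-\ell}.
$$
Then $\|d\|\le K^{-2}/2$. By Proposition 2, $\|q^\circ(d)\|\le1/K$, so $d$ is unsaturated. Since $J\ge16$, the number of words is
$$
(J/2)^{k+1}\ge J^{3(k+1)/4}\ge e^{3\Lambda/4}.
$$

Suppose that two words first differ at position $\ell$, and put $i=i_\ell$. Their disturbances $d,d'$ agree outside $\mathcal T_i$, and
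$$
\Big|\sum_j(m_j-m_j')\Big|\ge K^{-11}J^{-\ell}\Big(1-\frac{J/2-1}{J-1}\Big)\ge\tfrac12K^{-11}J^{-\ell}.
$$
For $j\in\mathcal T_i$ we have $X[w]_{ij}=X[w]_{ii}\ge w_i$. Also $h_iw_i=x_i/h_{i^-}\ge J^{\ell-1}/K$. So (10) gives
$$
\big|(Xq^*(d))_i-(Xq^*(d'))_i\big|\ge\tfrac12K^{-16}. \tag{15}
$$

*Step 4: the noise.* Fix a safe local policy that guarantees accuracy $\epsilon$ at time $T$. Put $\delta=\sigma/K^2$. At each time, let $\zeta(t)\in[0,\delta)$ be the number for which
$$
U(t)=\zeta(t)+\sum_{j\in\mathcal T_{i_0}}q_j(t)
$$
is a multiple of $\delta$. Choose the noise $\nu_j(t)=X_{ji_*}\zeta(t)$, which is bounded by $\sigma$.

The readings are then $y(t)=X\hat q(t)+d$, where $\hat q(t)$ is $q(t)$ with an extra injection $\zeta(t)$ at $i_*$. We have $U(0)=0$. By safety, each later $U(t)$ takes at most
$$
2K^4/\sigma+2\le K^6/\sigma\le\sigma^{-3/2}
$$
values.

*Step 5: counting.* We claim that different words give different sequences $U(1),\dots,U(T)$. Suppose that two words give the same sequence, and define $i$ as in Step 3. We show by induction on $t\le T$ that the two runs have the same readings outside $\mathcal T_i$.

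If these readings agree before time $t$, then the injections outside $\mathcal T_i$ agree at time $t$. Since $i_*\in\mathcal T_i\subseteq\mathcal T_{i_0}$ and the values of $U(t)$ agree, the sums of $\hat q(t)$ over $\mathcal T_i$ also agree. For $j\notin\mathcal T_i$, and for $j=i$, row $j$ of $X$ is constant on $\mathcal T_i$. So $(X\hat q(t))_j$ agrees at all these buses. As $d=d'$ outside $\mathcal T_i$, the induction is complete.

In particular, the two values of $(X\hat q(T))_i$ agree, so the two values of $(Xq(T))_i$ differ by at most $2\sigma$. Since $v(T)-v^*=X(q(T)-q^*)$, the left side of (15) is at most
$$
2\epsilon+2\sigma\le4K^{-20}<\tfrac12K^{-16}.
$$
This contradiction proves the claim. Hence $\sigma^{-3T/2}\ge e^{3\Lambda/4}$, which is the lower bound in (b). ∎

## V. EXAMPLES

The following examples are exact calculations on the linearized model. We report no simulations.

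### A. A Four-Bus Line

Take $x=(1,1,1,1)$ and $c=(2,2,2,1)$, with inactive limits. Equations (9) and (6) give the gains in Table I. The remaining rows trace Algorithm 1 for a disturbance at the last bus, in units of $10^{-2}$.

**TABLE I.** Algorithm 1 on a four-bus line.

| Bus | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $h$ | 1/2 | 1/4 | 1/8 | 1/16 |
| $f$ | 2 | 6 | 26 | 102 |
| $g$ | −2 | −16 | −56 | 76 |
| $d$ | 0 | 0 | 0 | 16 |
| First probe $m$ | 0 | 0 | 0 | 1 |
| Response $a$ | 1 | 2 | 3 | 4 |
| Second probe $fm-ga$ | 2 | 32 | 168 | −202 |
| Response $b$ | 0 | −2 | −36 | −238 |
| $q(3)$ | 0.5 | 1.25 | 2.625 | −5.375 |

Here $Xq(3)=(-1,-2.5,-5.25,-10.625)$, so $D_cq(3)+Xq(3)+d=0$, as optimality requires.

### B. Effect of the Topology

Let all $x_j$, $c_j$ and limit magnitudes equal one, with a controller at every bus.

First consider a complete binary tree joined to the substation by one line. It has $n'=(n+1)/2$ leaves. The quadratic form of $\nabla^2F$ is at least $n'^2$ at the indicator vector of the leaves. It equals $2n'$ when sibling leaves are given opposite signs. A diagonal form takes the same value at both vectors, so $\kappa\ge n'/2$ under every diagonal scaling. The accelerated bound is therefore at least of order $\sqrt n\log(1/\epsilon)$.

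On this tree, however, $Y_j\le3$, and hence $e^{2\Lambda}\le(n+1)^4$. By Theorem 3(a), three samples give accuracy $\epsilon$ even with noise of size $\epsilon/\mathrm{poly}(n)$.

On a line with the same parameters, $1\le Y_j\le2$, so $\Lambda=\Theta(n)$. In the range of Theorem 3(b), the optimal settling time is $\Theta(1+n/\ln(1/\sigma))$, and no trained deterministic local policy can improve this order.

## VI. CONCLUSIONS

On a known linearized radial feeder with exact measurements, local controllers can reach an unsaturated optimal steady state in three samples, or in five if only some buses are controlled. Two probes suffice to emulate arbitrary line reactances on a fully controlled feeder, and this removes all dependence of the sample count on size and conditioning. With a controller at every bus and polynomially small noise and tolerance, a layered version is optimal up to a universal factor. Three questions remain open here: (i) whether a constant exact settling time is possible for continuous policies when the limits bind, (ii) whether the three gains per bus can be learned efficiently from local data, and (iii) what the corresponding bounds are under AC power flow and time-varying loads.
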